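\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,bm}
\usepackage[colorlinks,citecolor=black]{hyperref}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\ma}{{\bm A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\mathrm d}}
\newcommand{\e}{{\mathrm e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}


\begin{document}

\title{The Condition Number in Short-Time Fourier Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Peng, Han and Huang proved that the intensity map of every complex sensing matrix has $\ell_1$ condition number at least $2$, and that Gaussian matrices approach this value. They asked what happens for Fourier-type measurements. We show that the short-time Fourier transform (STFT) on $\Z_d$ cannot approach $2$ with a fixed number of windows, but comes within any prescribed distance of $2$ with a number of windows that does not depend on $d$. More precisely, any set of STFT samples taken with $r$ windows has condition number at least $2+cr^{-9}-4d^{-1/2}$. Conversely, for each fixed $0<\eps\le 1/2$ and all large $d$, we construct in deterministic polynomial time at most $\eps^{-C}$ complex windows of full length whose condition number is at most $2+\eps$. Only $(\log d)^{O(\log\log\log d)}$ equally spaced time shifts are used, while order $\log d$ shifts are necessary. For these windows a convex program recovers every signal, with an absolute bound on the amplification of $\ell_1$ noise.
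\end{abstract}

\maketitle

\section{Introduction}

\subsection{Short-time Fourier phase retrieval}
A matrix $\ma=(a_1,\ldots,a_m)^*\in\C^{m\times d}$ defines the intensity map
\[
\Psi_\ma(x)=\big(|a_1^*x|^2,\ldots,|a_m^*x|^2\big),
\]
and phase retrieval asks for $x$, up to a unimodular factor, given $\Psi_\ma(x)$. In an experiment the rows of $\ma$ cannot be chosen freely. In ptychography, for instance, a known illumination is translated across the object, and a diffraction pattern is recorded at each position. The data are then squared magnitudes of a short-time Fourier transform.

Let $G$ be a finite abelian group of order $d$, with dual group $\widehat G$. The STFT of $x\in\C^G$ with window $g\in\C^G$ is
\begin{equation}\label{eq:stft}
V_gx(\tau,\chi)=\sum_{t\in G}g(t+\tau)\,x(t)\,\chi(t),\qquad (\tau,\chi)\in G\times\widehat G.
\end{equation}
The usual convention differs only by conjugating $g$ and relabelling the points $(\tau,\chi)$. We call $\ma$ an \emph{$r$-window STFT matrix} if there are windows $g_1,\ldots,g_r$ such that every row of $\ma$ is a scalar multiple of some functional $x\mapsto V_{g_i}x(\tau,\chi)$. No restriction is placed on the set of samples.

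\subsection{The condition number}
Let $L_\ma$ and $U_\ma$ be the best constants for which
\[
L_\ma\|xx^*-yy^*\|_*\le\|\Psi_\ma(x)-\Psi_\ma(y)\|_1\le U_\ma\|xx^*-yy^*\|_*
\]
holds for all $x,y\in\C^d$, where $\|\cdot\|_*$ is the nuclear norm. The ratio $\beta_\ma=U_\ma/L_\ma\in[1,\infty]$ is the $\ell_1$ condition number studied by Peng, Han and Huang. By \cite[Theorems 2.1 and 4.1]{PHH},
\begin{equation}\label{eq:PHH}
U_\ma=\|\ma\|^2\qquad\text{and}\qquad \beta_\ma\ge2\quad(d\ge2).
\end{equation}
They also showed that Gaussian matrices approach the value $2$ as $m/d\to\infty$. Their paper closes with two problems: to understand the condition number of Fourier-type systems such as the STFT, and to design optimally conditioned matrices in general dimension. We study the question that joins the two. Can an STFT be optimally conditioned, and how many windows and time shifts does this take?

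\subsection{Our contributions}
Write $\beta^\star(r,d)$ for the infimum of $\beta_\ma$ over all $r$-window STFT matrices on $\Z_d$. We prove that there are absolute constants $c>0$ and $r_0$ such that, once $d$ is large enough in terms of $r$,
\begin{equation}\label{eq:summary}
\beta^\star(r,d)\ge 2+c\,r^{-9}\quad(r\ge1),\qquad \beta^\star(r,d)\le 2+r^{-c}\quad(r\ge r_0).
\end{equation}
Thus, for small $\eps$ and large $d$, the number of windows needed to reach $2+\eps$ lies between two fixed powers of $1/\eps$.

The lower bound (Theorem~\ref{th:lower}) holds on every finite abelian group, even if all $rd^2$ samples are recorded. In particular, in high dimension the ordinary one-window STFT obeys a universal bound strictly larger than the one in \eqref{eq:PHH}. The cause is that the Wigner distribution of a window is real.

The upper bound (Theorem~\ref{th:upper}) is constructive and uses few samples. For fixed $\eps$ and large $d$, a deterministic polynomial-time algorithm produces $r\le\eps^{-C}$ complex windows of full length and
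\[
S\le(\log d)^{C\log\log\log d}
\]
equally spaced time shifts, such that the resulting $m=rSd$ intensities have $\beta_\ma\le2+\eps$. Any system with bounded $r$ and bounded condition number needs $S\gtrsim\log d$ (Theorem~\ref{th:shifts}).

The construction has two further consequences (Corollaries~\ref{co:lift} and~\ref{co:one}). The $\ell_1$ version of PhaseLift recovers all signals from these measurements, with error at most eight times the mean absolute noise. Moreover, one window suffices for the value $2+\eps$ if the signal is zero-padded by a factor that depends only on $\eps$.

\subsection{Comparison to previous work}
Universal bounds for condition numbers were found by Xia, Xu and Xu \cite{XXX} for amplitudes, and in \cite{PHH} for intensities. Sun and Xu \cite{SX} consider low-rank positive semidefinite sensing. Table~\ref{tab} compares the unstructured case with ours.

\begin{table}[ht]
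\renewcommand\arraystretch{1.35}
\caption{The complex $\ell_1$ condition number, for fixed $r$ and $\eps$ and large $d$.}\label{tab}
\begin{tabular}{|l|c|c|}\hline
 & General matrices \cite{PHH} & $r$-window STFT (this paper)\\\hline
Lower bound & $2$ & $2+cr^{-9}$\\
$2+\eps$ reached by & Gaussian rows & $\eps^{-C}$ deterministic windows\\
Number of rows & $O(d)$ & $d(\log d)^{O(\log\log\log d)}$\\\hline
\end{tabular}
\end{table}

For the finite STFT, injectivity from all $d^2$ samples follows when the ambiguity function of the window has no zeros \cite{BF}. Li \cite{Li} gives explicit windows with quantitative bounds of this kind. Stability estimates that depend on the signal are proved in \cite{AW}, and Pfander and Salanevich \cite{PS} use a random window together with polarization measurements. On the real line, Grohs and Liehr \cite{GL} used reflected copies of the window to show that one window never gives uniqueness on a lattice, whereas four windows can \cite{GLR25}. Our test signals are also reflected windows, but we use them to obtain a gap that persists under full sampling.

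Every translate of a window is a mask, so our matrices are special systems of coded diffraction patterns. With independent random masks, PhaseLift recovers a fixed signal from $O(\log^4d)$ patterns \cite{CLS}. This was improved to $O(\log^2d)$ in \cite{GKK} and to $O(\log d)$ in \cite{HL}. Stability at a fixed signal, up to logarithmic factors, is proved in \cite{CJWX}. Bandeira, Chen and Mixon \cite{BCM} designed masks that determine all signals. Cherapanamjeri and Nelson \cite{CN} showed that polylogarithmically many randomized Hadamard transforms imitate a Gaussian matrix uniformly over all inputs. Theorem~\ref{th:upper} is a statement of that kind for quadratic forms, in which the masks are deterministic and are translates of boundedly many windows.

Our construction borrows from explicit embeddings of $\ell_2$ into $\ell_1$. Spreading a vector in $O(\log\log d)$ rounds is the scheme of Indyk \cite{Indyk} and of Guruswami, Lee and Razborov \cite{GLR}. Working with Euclidean blocks and removing them at the end follows Indyk and Szarek \cite{IS}. Our sparse filters are signed abelian lifts of a bipartite graph (compare \cite{ACKM}), and their analysis is a unique-neighbour argument (compare \cite{GMM}). What makes the number of windows independent of $d$ is a recursion that trades windows for time shifts (Lemma~\ref{le:halve}).

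\subsection{Notations}
We write $\e(\theta)=\exp(2\pi\mathrm i\theta)$ and identify $k\in\Z_d$ with the character $t\mapsto\e(kt/d)$. For a scalar or vector-valued function $f$ on $\Z_d$ we put $\widehat f(k)=\sum_tf(t)\e(kt/d)$. The Euclidean norm of a value is $|f(t)|$, and $\|f\|^2=\sum_t|f(t)|^2$. For a matrix, $\|\cdot\|$ is the operator norm. The symbol $\E$ denotes an expectation or a uniform average. Norms $\|\cdot\|_{L^p}$ are taken with respect to the uniform probability measure, so that $\|\widehat f\|_{L^2}=\|f\|$. The letters $c$ and $C$ stand for positive absolute constants that may change from line to line. Running times count operations on real numbers, including comparisons and evaluations of elementary functions.

\subsection{Organization}
Section~\ref{sec:prelim} reduces the construction of good windows to a statement about norms. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:upper} the construction. Open problems are listed in Section~\ref{sec:disc}, and three auxiliary lemmas are proved in the appendix.

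\section{Approaching the optimal constant: Gaussian behavior and equalizers}\label{sec:prelim}

\subsection{The Gaussian benchmark}
For a Hermitian matrix $X$ of any size, let $\nu(X)=\E|\xi^*X\xi|$, where $\xi$ is a standard complex Gaussian vector. This is a seminorm that depends only on the nonzero eigenvalues of $X$, and $\nu(X)\le\|X\|_*$.

\begin{definition}
The matrix $\ma$ is \emph{$\delta$-Gaussian} if
\[
\Big|\frac1m\sum_{j=1}^m|a_j^*Xa_j|-\nu(X)\Big|\le\delta\|X\|_*\qquad\text{for every Hermitian }X.
\]
\end{definition}

\begin{lemma}\label{le:nu}
Let $0<\eps\le1/2$ and let $\ma$ be $(\eps/10)$-Gaussian. Then $\beta_\ma\le2+\eps$. Moreover, $\frac1m\sum_j|a_j^*Xa_j|\ge\frac14\|X\|_*$ for every Hermitian $X$ with at most one negative eigenvalue.
\end{lemma}

\begin{proof}
Let $\zeta,\zeta'$ be independent exponential variables of mean one. Apart from zeros, a nonzero matrix $X=xx^*-yy^*$ has eigenvalues $a$ and $-b$ with $a,b\ge0$. Hence
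\[
\nu(X)=\E|a\zeta-b\zeta'|=\frac{a^2+b^2}{a+b}\ge\frac12\|X\|_*,
\]
and $\beta_\ma\le(1+\eps/10)/(1/2-\eps/10)\le2+\eps$.

Now let $X$ have exactly one negative eigenvalue, normalized to be $-1$, and let $a$ be the sum of the others. Jensen's inequality gives $\nu(X)\ge\E|a-\zeta|=a-1+2\exp(-a)$. This is at least $(a+1)/3=\|X\|_*/3$, because $a+3\exp(-a)\ge1+\log3>2$. For $X\succeq0$ we have $\nu(X)=\|X\|_*$. It remains to note that $1/3-1/20\ge1/4$.
\end{proof}

\subsection{Equalizers}
Formula \eqref{eq:stft} also makes sense for a vector-valued window.

\begin{definition}
Let $M:G\to\C^N$ and $\emptyset\ne\cT\subset G$. The pair $(M,\cT)$ is an \emph{$\eta$-equalizer of dimension $N$} if
\begin{equation}\label{eq:equalizer}
\E_{\tau\in\cT,\,\chi\in\widehat G}\,\big|\,|V_Mx(\tau,\chi)|^2-\|x\|^2\big|\le\eta\|x\|^2\qquad\text{for all }x\in\C^G.
\end{equation}
If $\cT=\{0\}$, we call $M$ a \emph{static} $\eta$-equalizer.
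\end{definition}

We use three simple facts without further comment. The dimension can be increased by appending zeros. A translate of a static equalizer is again one. Finally, summing over coordinates shows that \eqref{eq:equalizer} also holds for vector-valued $x$, with $M(t+\tau)\otimes x(t)$ in place of the product.

\begin{theorem}\label{th:reduction}
Let $(M,\cT)$ be an $\eta$-equalizer of dimension $N$, with $0<\eta\le1$. There are $r\le CN^2\eta^{-2}$ vectors $b_i\in\C^N$, depending only on $N$ and $\eta$, with the following property. For the windows $g_i(t)=b_i^*M(t)$, the matrix with rows $x\mapsto V_{g_i}x(\tau,\chi)$, where $i\le r$, $\tau\in\cT$ and $\chi\in\widehat G$, is $8\sqrt\eta$-Gaussian.
\end{theorem}

\begin{proof}
Let $E$ be the random linear map $x\mapsto V_Mx(\tau,\chi)$, with $(\tau,\chi)$ uniform in $\cT\times\widehat G$. Let $X=\sum_i\lambda_iu_iu_i^*$ with orthonormal $u_i$ and $\sum_i|\lambda_i|=1$. Take the vectors $b_i$ from Lemma~\ref{le:inner}. The rows of our matrix are the products $b_i^*E$, and $\E\|EXE^*\|_*\le1+\eta\le2$. Therefore
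\[
\Big|\frac1m\sum_j|a_j^*Xa_j|-\E\,\nu(EXE^*)\Big|\le2\eta,
\]
and it suffices to prove that $\E|\nu(EXE^*)-\nu(X)|\le6\sqrt\eta$.

Write $Eu_i=\alpha_iv_i$ with $\alpha_i\ge0$ and $|v_i|=1$, and put $Y=\sum_i\lambda_iv_iv_i^*$. By \eqref{eq:equalizer}, $\E|\alpha_i^2-1|\le\eta$, so $\E|\nu(EXE^*)-\nu(Y)|\le\eta$. For $i\ne j$, polarization of \eqref{eq:equalizer} gives $\E|\langle Eu_i,Eu_j\rangle|\le2\eta$. Since $|\alpha_i\alpha_j-1|\le|\alpha_i^2-1|+|\alpha_j^2-1|$, the Gram matrix $\Sigma=(v_i^*v_j)$ satisfies $\E|\Sigma_{ij}|\le4\eta$ off the diagonal.

Fix $E$. For $0\le s\le1$ let $h$ be a circular complex Gaussian vector with covariance $(1-s)I+s\Sigma$, and set $q(h)=\sum_i\lambda_i|h_i|^2$. The mean of $|q(h)|$ is $\nu(X)$ at $s=0$ and $\nu(Y)$ at $s=1$. The function $\varphi(y)=\sqrt{y^2+\eta}$ satisfies $0\le\varphi(y)-|y|\le\sqrt\eta$ and $|\varphi''|\le\eta^{-1/2}$. Gaussian integration by parts gives
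\[
\Big|\frac{\mathrm d}{\mathrm ds}\E_h\varphi(q(h))\Big|
=\Big|\sum_{i\ne j}\Sigma_{ij}\lambda_i\lambda_j\,\E_h\big[\varphi''(q(h))\,\overline{h_i}h_j\big]\Big|
\le\eta^{-1/2}\sum_{i\ne j}|\lambda_i\lambda_j\Sigma_{ij}|.
\]
Integrating in $s$ and averaging over $E$, we obtain $\E|\nu(Y)-\nu(X)|\le\sqrt\eta+4\sqrt\eta$.
\end{proof}

\section{Lower bounds for STFT matrices}\label{sec:lower}

The main result of this section separates STFT matrices from the universal bound \eqref{eq:PHH}.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that every $r$-window STFT matrix on a finite abelian group of order $d\ge2$ satisfies
\[
\beta_\ma\ge2+c\,r^{-9}-4d^{-1/2}.
\]
\end{theorem}

\begin{proof}
See Section~\ref{pf:lower}.
\end{proof}

The number of diffraction patterns is limited by a packing argument. Coordinate vectors were used in a similar way for random masks in \cite{GKK}.

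\begin{theorem}\label{th:shifts}
If an $r$-window STFT matrix uses at most $S$ time shifts of each window, then $d\le(1+\beta_\ma)^{rS}$.
\end{theorem}

\begin{proof}
We may assume $L_\ma>0$. Group the rows according to their window and shift. For a coordinate vector $e_t$, the intensities in the group $(i,\tau)$ are fixed nonnegative multiples of $|g_i(t+\tau)|^2$. Let $p_t\in\R^{rS}$ list their sums over the groups. Then $\|p_t\|_1\le U_\ma$, and $\|p_t-p_{t'}\|_1=\|\Psi_\ma(e_t)-\Psi_\ma(e_{t'})\|_1\ge2L_\ma$ for $t\ne t'$. So a ball of radius $U_\ma+L_\ma$ in $\ell_1^{rS}$ contains $d$ disjoint open balls of radius $L_\ma$. Comparing volumes finishes the proof.
\end{proof}

Theorem~\ref{th:lower} rests on a rigidity property in dimension four. For $z\in\C^4$ write $z\cdot u=\sum_iz(i)u(i)$, and define
\[
\Phi(z)=|z|^{-6}\big(z(1)\,\overline{z(2)}\,z(3)\,\overline{z(4)}\big)^2,\qquad\Phi(0)=0.
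\]

\begin{lemma}\label{le:rigid}
Let $\eta\ge0$ and $z_1,\ldots,z_m\in\C^4$. Suppose that, for all orthonormal $u,v\in\C^4$,
\[
\sum_j|z_j\cdot u|^2\le1+\eta,\qquad F(u,v):=\sum_j\big||z_j\cdot u|^2-|z_j\cdot v|^2\big|\ge1-\eta.
\]
Then, with an absolute constant $C_1\ge11$:
\begin{enumerate}
\item[(a)] $\big|\sum_j\Phi(z_j)\big|\le C_1\eta$;
\item[(b)] for $0<\delta\le1/32$, the sum of $|z_j|^2$ over those $j$ with $\min_i|z_j(i)|\le\delta|z_j|$ is at most $C_1(\delta+\eta\delta^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Section~\ref{pf:rigid}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{pf:lower}
Write $\beta_\ma=2+\eps$. By \eqref{eq:PHH} we may assume $0\le\eps\le1$ and $U_\ma=\|\ma\|^2=1$. Taking $y=0$ in the definition of $L_\ma$ gives $\|\ma x\|^2\ge\|x\|^2/3$, so $\sum_j\|a_j\|^2\ge d/3$. Hence one of the windows, which we call $g$ and normalize by $\|g\|=1$, accounts for a set $I$ of rows with
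\begin{equation}\label{eq:heavy}
\sum_{j\in I}\|a_j\|^2\ge\frac d{3r}.
\end{equation}

{\bf Step 1: the test signals.} For $\mu=(s,\psi)\in G\times\widehat G$ choose $\omega_\mu\in\C$ with $\omega_\mu^2=\overline{\psi(s)}$, and put
\[
x_\mu(t)=\omega_\mu\,\psi(t)\,\overline{g(s-t)}.
\]
These are unit vectors, and Parseval's identity gives
\begin{equation}\label{eq:tight}
\E_\mu|a^*x_\mu|^2=\|a\|^2/d\qquad\text{for every }a\in\C^G.
\end{equation}
We have $V_gx_\mu(\tau,\chi)=\omega_\mu W$, where $W=\sum_tg(t+\tau)\overline{g(s-t)}(\chi\psi)(t)$. The substitution $t\mapsto s-\tau-t$ shows that $W=(\chi\psi)(s-\tau)\overline W$. Therefore
\begin{equation}\label{eq:wigner}
V_gx_\mu(\tau,\chi)^2=\chi(-\tau)\cdot\chi(s)\psi(-\tau)\cdot|V_gx_\mu(\tau,\chi)|^2 .
\end{equation}
For fixed $(\tau,\chi)$, the middle factor is a character of $\mu$.

Write the group $G\times\widehat G$ additively, and choose $(\mu_1,\ldots,\mu_4)$ uniformly among the solutions of $\mu_1+\mu_3=\mu_2+\mu_4$. Define
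\[
z_j=(a_j^*x_{\mu_1},\ldots,a_j^*x_{\mu_4})\in\C^4.
\]
By \eqref{eq:wigner}, the phases cancel for every row that belongs to $g$:
\begin{equation}\label{eq:pos1}
\Phi(z_j)=|\Phi(z_j)|\qquad(j\in I).
\end{equation}

{\bf Step 2: the other rows cannot compensate.} Fix any row $a_j$. For $\rho>0$ put $f_\rho(\mu)=(a_j^*x_\mu)^2\exp(-\rho|a_j^*x_\mu|^2)$. Since $|z|^{-6}=\frac12\int_0^\infty\rho^2\exp(-\rho|z|^2)\dd\rho$,
\[
\Phi(z_j)=\frac12\int_0^\infty\rho^2f_\rho(\mu_1)\overline{f_\rho(\mu_2)}f_\rho(\mu_3)\overline{f_\rho(\mu_4)}\dd\rho.
\]
The mean of the fourfold product is $\E_\sigma|\E_\mu f_\rho(\mu)f_\rho(\sigma-\mu)|^2$, the fourth power of the Gowers $U^2$ norm of $f_\rho$. Thus
\begin{equation}\label{eq:pos2}
\E\,\Phi(z_j)\ge0\qquad(1\le j\le m).
\end{equation}

{\bf Step 3: rigidity.} Let $T$ be the matrix with columns $x_{\mu_1},\ldots,x_{\mu_4}$, and let $\gamma=\|T^*T-I_4\|$. The $\mu_i$ are uniform and pairwise independent, so \eqref{eq:tight} gives $\E\gamma\le\sqrt{12/d}$. For orthonormal $u,v\in\C^4$ we have $\sum_j|z_j\cdot u|^2=\|\ma Tu\|^2\le1+\gamma$ and
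\[
F(u,v)\ge\frac{\|T(uu^*-vv^*)T^*\|_*}{2+\eps}\ge\frac{2(1-\gamma)}{2+\eps}\ge1-\eps-\gamma.
\]
So Lemma~\ref{le:rigid} applies with $\eta=\eps+\gamma$. Put $\bar\eta=\E\eta\le\eps+4d^{-1/2}$.

By \eqref{eq:heavy} and \eqref{eq:tight}, $\E\sum_{j\in I}|z_j|^2\ge4/(3r)$. If $\min_i|z(i)|>\delta|z|$, then $|\Phi(z)|\ge\delta^8|z|^2$. Combining both parts of the lemma with \eqref{eq:pos1} and \eqref{eq:pos2}, we get
\[
C_1\bar\eta\ \ge\ \E\sum_{j=1}^m\Phi(z_j)\ \ge\ \E\sum_{j\in I}|\Phi(z_j)|\ \ge\ \delta^8\Big(\frac4{3r}-C_1\delta-C_1\bar\eta\,\delta^{-2}\Big).
\]
The choice $\delta=1/(3C_1r)$ yields $2C_1\bar\eta\ge\delta^8/r$. Hence $\eps+4d^{-1/2}\ge cr^{-9}$. \qed

\subsection{Proof of Lemma~\ref{le:rigid}}\label{pf:rigid}
Since $\sum_j|z_j|^2\le4(1+\eta)$, both claims are trivial for $\eta\ge1$. Assume $\eta<1$.

We use the Bloch sphere. Each nonzero $w\in\C^2$ determines a unit vector $n(w)\in\R^3$ with third coordinate $(|w(1)|^2-|w(2)|^2)/|w|^2$. Each orthonormal basis $(u,v)$ of $\C^2$ determines a unit vector $y\in\R^3$, in such a way that
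\[
|w\cdot u|^2-|w\cdot v|^2=|w|^2\langle n(w),y\rangle .
\]
A uniformly random basis gives a uniformly random $y$, and $\E_y|\langle n,y\rangle|=1/2$. So the mean of $F$ over the orthonormal bases of a two-dimensional subspace of $\C^4$ equals $\frac12\sum_j(|z_j\cdot u|^2+|z_j\cdot v|^2)\le1+\eta$. We conclude:
\begin{equation}\label{eq:excess}
\begin{gathered}
F-(1-\eta)\text{ is nonnegative, and its mean over the orthonormal}\\
\text{bases of any two-dimensional subspace is at most }2\eta.
\end{gathered}
\end{equation}

{\bf Part (a).} The spaces of harmonic polynomials of fixed bidegree on the unit sphere of $\C^4$ are irreducible and pairwise inequivalent representations of $\mathrm U(4)$, and they span $L^2$ \cite[Chapter 12]{Rudin80}. Let $\mathcal P$ be the space of bidegree $(4,4)$. It contains the restriction of $\Phi$ to the sphere, and also $P(z)=(z(1)\overline{z(2)})^4$. Put $K(z)=2|\mathrm{Re}(z(1)\overline{z(2)})|$. Then $\langle K,P\rangle\ne0$, because $\int_0^{2\pi}|\cos\theta|\cos4\theta\dd\theta=-4/15$. Schur's orthogonality relations give
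\[
\Phi(z)=\int_{\mathrm U(4)}h(Q)K(Qz)\dd Q,\qquad h(Q)=\frac{\dim\mathcal P}{\langle K,P\rangle}\,\langle\Phi,P\circ Q\rangle,
\]
and $\int h=0$. Both sides of the first identity are continuous and homogeneous of degree two, so it holds for all $z\in\C^4$.

Now $\sum_jK(Qz_j)=F(u_Q,v_Q)$ for the pair $u_Q,v_Q=Q^\top(e_1\pm e_2)/\sqrt2$. Given its span, this pair is a uniformly random basis. By \eqref{eq:excess},
\[
\Big|\sum_j\Phi(z_j)\Big|=\Big|\int h(Q)\big(F(u_Q,v_Q)-1+\eta\big)\dd Q\Big|\le2\eta\max|h|,
\]
and $\max|h|$ is an absolute constant.

{\bf Part (b).} If $z\ne0$ and $|z(i)|\le\delta|z|$, then $|z(i')|\ge|z|/2$ for some $i'\ne i$. Fix one of the twelve pairs $(i,i')$, and let $B$ be the set of $j$ for which $z_j\ne0$ satisfies both inequalities. Put $w_j=(z_j(i),z_j(i'))$ and $b=\sum_{j\in B}|w_j|^2$. Since $|z_j|^2\le4|w_j|^2$ on $B$, it suffices to prove that $b\le128\delta+\eta\delta^{-2}$.

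For $0\le t\le1$ and a unit vector $n$, let $k_n(t)$ be the mean of $|\langle n,y\rangle|$ over the circle $y_3=t$. With $\rho=(1-n_3^2)^{1/2}$,
\[
k_n(t)=\E_\theta\big|n_3t+\rho\sqrt{1-t^2}\cos\theta\big|.
\]
By symmetry and convexity, $k_n(t)\ge(1-t^2)k_n(0)$ and $k_n(t)\ge|n_3|t$. For $n=n(w_j)$ with $j\in B$ we have $\rho\le2|z_j(i)|/|z_j(i')|\le4\delta$ and $|n_3|\ge1/2$. For such $n$ it follows that $k_n(t)\ge k_n(0)+t/4$ whenever $t\ge16\delta$.

The function $f(t)=\sum_j|w_j|^2k_{n(w_j)}(t)$ is the mean of $F$ over the corresponding circle of bases of the $(i,i')$ coordinate plane. Hence, for $t\ge16\delta$,
\[
f(t)\ge(1-t^2)f(0)+bt/4\ge1-\eta-t^2+bt/4.
\]
The coordinate $|y_3|$ is uniform on $[0,1]$, so \eqref{eq:excess} gives $\int_0^1(f-1+\eta)\dd t\le2\eta$. Choose $t\in[16\delta,32\delta]$ with $f(t)-1+\eta\le\eta/(8\delta)$. Then $b\le4t+\eta/(2\delta t)\le128\delta+\eta\delta^{-2}$. \qed

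\section{Nearly optimal windows with few time shifts}\label{sec:upper}

We now turn to the construction. Taking $\eps$ to be a negative power of $r$ in the next theorem gives the upper bound in \eqref{eq:summary}.

\begin{theorem}\label{th:upper}
There are absolute constants $C$ and $d_0$ with the following property. Let $d\ge d_0$ and $1/\log d\le\eps\le1/2$. A deterministic algorithm with running time $d^C+\exp(\eps^{-C})$ computes windows $g_1,\ldots,g_r:\Z_d\to\C$ and positive integers $p,S$ with $pS\le d$ and
\[
r\le\eps^{-C},\qquad S\le(\log d)^{C\log(\eps^{-1}\log\log d)},
\]
such that the matrix $\ma$ with the $m=rSd$ rows
\[
x\mapsto V_{g_i}x(jp,k),\qquad 1\le i\le r,\quad0\le j<S,\quad k\in\Z_d,
\]
is $(\eps/10)$-Gaussian. In particular, $\beta_\ma\le2+\eps$.
\end{theorem}

\begin{proof}
See Section~\ref{pf:upper}.
\end{proof}

Recovery can be carried out by the $\ell_1$ form of PhaseLift, due to Cand\`es and Li \cite{CL}.

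\begin{corollary}\label{co:lift}
Let $\ma$ be as in Theorem~\ref{th:upper}, and let $y=\Psi_\ma(x)+w$ with arbitrary $x\in\C^d$ and $w\in\R^m$. Every minimizer $Y^\sharp$ of $\sum_j|a_j^*Ya_j-y_j|$ over $Y\succeq0$ satisfies $\|Y^\sharp-xx^*\|_*\le8\|w\|_1/m$.
\end{corollary}

\begin{proof}
The matrix $X=Y^\sharp-xx^*$ has at most one negative eigenvalue, and $\sum_j|a_j^*Xa_j|\le2\|w\|_1$ by minimality. Apply Lemma~\ref{le:nu}.
\end{proof}

\begin{corollary}\label{co:one}
Let $d$, $\eps$, $r$ and $S$ be as in Theorem~\ref{th:upper}. There are a single window on $\Z_{2rd}$ and $rSd$ samples of its STFT whose restriction to signals supported in $\{0,\ldots,d-1\}$ has condition number at most $2+\eps$.
\end{corollary}

\begin{proof}
Put $g(2(i-1)d+t)=g_i(t\bmod d)$ for $0\le t<2d$. On such signals, $V_gx(2(i-1)d+jp,\,2rk)=V_{g_i}x(jp,k)$.
\end{proof}

This is consistent with Theorem~\ref{th:lower}, whose test signals are as long as the window.

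By Theorem~\ref{th:reduction}, we need an equalizer whose dimension does not depend on $d$. It is built from three lemmas. The first uses no shifts, and its dimension grows slowly with $d$.

\begin{lemma}\label{le:static}
For all integers $d\ge2$ and $J\ge1$ and all $0<\eta\le1$, there is a static $\eta$-equalizer on $\Z_d$ of dimension at most
\[
d^{(2/3)^J}(\log2d)^{11}(2J/\eta)^{CJ}.
\]
It can be computed in time polynomial in $d$ and in this bound.
\end{lemma}

The second replaces the dimension by its square root, at the price of additional shifts.

\begin{lemma}\label{le:halve}
There are absolute constants $c_0>0$ and $N_*\ge32$ with the following property. Let $(M,\cT)$ be an $\eta$-equalizer on $G$ of dimension $N\ge N_*$, and let $\ell\in[16N^4,32N^4]$ be an integer. Then one can compute in polynomial time an $\eta'$-equalizer $(M',\cT\times\Z_\ell)$ on $G\times\Z_\ell$ of dimension $\lfloor\sqrt N\rfloor$, where $1+\eta'=(1+\eta)(1+N^{-c_0})$.
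\end{lemma}

The third removes all arithmetic conditions on the length.

\begin{lemma}\label{le:transfer}
Let $0<\eta\le1$ and $D\le\eta d$. Let $(M,\cT)$ be an $\eta$-equalizer on $\Z_D$ of dimension $N$, and regard $\cT$ as a subset of $\{0,\ldots,D-1\}$. Then one can compute in polynomial time a $C\eta$-equalizer $(M',\cT)$ on $\Z_d$ of dimension $2N\lceil d/D\rceil$.
\end{lemma}

The three lemmas are proved in Sections~\ref{pf:static}--\ref{pf:transfer}.

\subsection{Proof of Theorem~\ref{th:upper}}\label{pf:upper}
Let $\eta=c\eps^2\le1/10$, where $c$ is a small absolute constant. Put $J=\lceil3\log\log d\rceil$, so that $d^{(2/3)^J}\le3$. By Lemma~\ref{le:static}, every cyclic group of order between $2$ and $d$ has a static $\eta$-equalizer of one common dimension
\[
N_0\le(\log d)^{C\log(\eps^{-1}\log\log d)}.
\]

Set $N_{i+1}=\lfloor\sqrt{N_i}\rfloor$, and let $s$ be the first index with $N_s\le\max(N_*,\eta^{-1/c_0})$. For each $i<s$ choose a prime $\ell_i\in[16N_i^4,32N_i^4]$. These intervals are disjoint, so the primes are distinct, and
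\[
S:=\prod_{i<s}\ell_i\le\prod_{i<s}N_i^5\le N_0^{10}.
\]
Since $\eps\ge1/\log d$, we have $S=d^{o(1)}$. For $d\ge d_0$ we can therefore choose a prime $p>S$ such that $D:=pS$ lies in $[\eta d/2,\eta d]$.

Start with the static equalizer on $\Z_p$, and apply Lemma~\ref{le:halve} with $\ell_0,\ldots,\ell_{s-1}$ in turn. The result is an equalizer of dimension $N_s$ on
\[
\Z_p\times\Z_{\ell_0}\times\cdots\times\Z_{\ell_{s-1}}\cong\Z_D.
\]
Its shifts form the subgroup of order $S$, which is $\{0,p,\ldots,(S-1)p\}$. Because $N_i\ge N_{i+1}^2$, the definition of $s$ gives $\sum_{i<s}N_i^{-c_0}\le\eta+\eta^2+\eta^4+\cdots\le2\eta$. So the error is at most $(1+\eta)\exp(2\eta)-1\le4\eta$.

Lemma~\ref{le:transfer}, applied with $4\eta$, gives a $C\eta$-equalizer on $\Z_d$ with the same shifts and with dimension at most $6N_s/\eta\le\eps^{-C}$. Theorem~\ref{th:reduction} turns it into at most $\eps^{-C}$ scalar windows whose matrix is $8\sqrt{C\eta}$-Gaussian. This is at most $\eps/10$ if $c$ is small enough, and Lemma~\ref{le:nu} then bounds $\beta_\ma$. All steps take time $d^C$, except for the search in Lemma~\ref{le:inner}, which takes time $\exp(\eps^{-C})$. \qed

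\subsection{Proof of Lemma~\ref{le:static}}\label{pf:static}
We first lower the peaks of the Fourier transform by sparse filters, and then average out what remains.

Put $n=\lceil\log2d\rceil$. Given $0<\delta\le1/2$ and an integer $R\ge1$, Lemma~\ref{le:taps} provides an integer $\Lambda\le C\delta^{-2}$ depending only on $\delta$, frequencies $s_{abq}\in\Z_d$ and signs $\sigma_{abq}$. Here $a\le\Lambda n$, $b\le n$ and $q\le R$. The $\Lambda n\times n$ matrices
\begin{equation}\label{eq:PQ}
P(t)_{ab}=\sum_{q=1}^R\frac{\sigma_{abq}\,\e(s_{abq}t/d)}{\sqrt{\Lambda nR}},\qquad
Q(t)_{ab}=\sum_{q=1}^R\frac{\e(s_{abq}t/d)}{\sqrt{\Lambda nR}}
\end{equation}
satisfy
\begin{equation}\label{eq:iso}
\|P(t)^*P(t)-I\|\le\delta\quad(t\in\Z_d),\qquad\|Q(t)^*Q(t)-I\|\le\delta\quad(t\ne0).
\end{equation}
Let $\cH$ be a finite-dimensional Hilbert space. On the Fourier side, multiplication by $P(t)\otimes I_\cH$ maps $Z:\Z_d\to\cH^n$ to the function $\cC Z:\Z_d\to\cH^{\Lambda n}$ given by
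\[
(\cC Z)_a(k)=\frac1{\sqrt{\Lambda nR}}\sum_{b,q}\sigma_{abq}Z_b(k+s_{abq}).
\]
By \eqref{eq:iso}, the operator $\cC$ has norm at most $\sqrt{1+\delta}$ on $L^2$.

\begin{lemma}\label{le:step}
Let $H\ge1$, $R=\lceil H^{2/3}\rceil$ and $\kappa=3n^{3/2}\delta^{-1/2}$. If $\|Z\|_{L^2}\le2$ and $\max_k|Z(k)|\le H$, then
\[
\big\|(|\cC Z|-\kappa H^{2/3})_+\big\|_{L^2}\le5\sqrt\delta.
\]
\end{lemma}

\begin{proof}
Let $\theta=\sqrt{nR/\delta}$. Write $Z=Z'+Z''$, where $Z'$ is the restriction of $Z$ to the set $\{|Z|\le\theta\}$. By the triangle inequality,
\begin{equation}\label{eq:low}
|\cC Z'|\le n\sqrt R\,\theta\le2n^{3/2}\delta^{-1/2}H^{2/3}.
\end{equation}

Let $f=(f_b)_{b\le n}$ with $f_b=|Z''_b|$. For nonnegative numbers $u_i$, the square of $\sum_iu_i-\max_iu_i$ is at most $(\sum_iu_i)^2-\sum_iu_i^2$. We apply this, for each $a$, to the $nR$ numbers $f_b(k+s_{abq})\le H$. This gives
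\begin{equation}\label{eq:high}
|\cC Z''(k)|\le H/\sqrt R+\Delta(k)\le H^{2/3}+\Delta(k),
\end{equation}
where $\Delta\ge0$ is defined by
\[
\Delta(k)^2=\frac1{\Lambda nR}\sum_a\Big[\Big(\sum_{b,q}f_b(k+s_{abq})\Big)^2-\sum_{b,q}f_b(k+s_{abq})^2\Big].
\]
Write $f=\widehat\phi$. Parseval's identity and the second bound in \eqref{eq:iso} give
\[
\E_k\Delta^2=\sum_t|Q(t)\phi(t)|^2-\|f\|_{L^2}^2\le\delta\|f\|_{L^2}^2+|Q(0)\phi(0)|^2.
\]
Since $|f|\le|Z|^2/\theta$ pointwise,
\[
|Q(0)\phi(0)|^2=R\Big(\sum_b\E_kf_b\Big)^2\le Rn(\E_k|f|)^2\le\frac{16Rn}{\theta^2}=16\delta.
\]
Thus $\E_k\Delta^2\le20\delta$. The claim follows from \eqref{eq:low} and \eqref{eq:high}.
\end{proof}

\begin{lemma}\label{le:average}
Let $0<\eta\le1$, $H\ge1$ and $M:\Z_d\to\C^N$. Suppose that $\big||M(t)|^2-1\big|\le\eta/20$ for all $t$, and that $\|(|\widehat{Mx}|-H)_+\|_{L^2}\le\eta/20$ for all unit vectors $x$. Then one can compute a static $\eta$-equalizer of dimension at most $CNnH^2\eta^{-2}$.
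\end{lemma}

\begin{proof}
Use \eqref{eq:iso} with $\delta=1/2$, so that $|Q(t)_{11}|\le2$ for $t\ne0$. With $R=\lceil CnH^2\eta^{-2}\rceil$, the multiset $\Omega=(s_{11q})_{q\le R}$ then satisfies
\[
|\E_{s\in\Omega}\,\e(st/d)|\le2\sqrt{\Lambda n/R}\le\eta/(4H)\qquad(t\ne0).
\]
Put $M'(t)=R^{-1/2}(\e(st/d)M(t))_{s\in\Omega}$. For a unit vector $x$ let $F=|\widehat{Mx}|^2$, so that $|\widehat{M'x}(k)|^2=\E_{s\in\Omega}F(k+s)$ and $|\E F-1|\le\eta/20$.

The truncation $F_0=\min(F,H^2)$ satisfies $\|F_0\|_{L^2}\le2H$. Since $F-F_0\le2\sqrt F(\sqrt F-H)_+$, we also have $\|F-F_0\|_{L^1}\le\eta/5$. By Parseval's identity, $\|\E_sF_0(\cdot+s)-\E F_0\|_{L^2}\le\eta/2$. Altogether,
\[
\big\||\widehat{M'x}|^2-1\big\|_{L^1}\le\frac\eta5+\frac\eta2+\frac\eta5+\frac\eta{20}\le\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:static}]
Let $\delta=(\eta/(200J))^2$ and $H_j=\kappa^3d^{(2/3)^j/2}$, so that $H_{j+1}=\kappa H_j^{2/3}$. Let $P_j$ and $\cC_j$ be as above, with $R=\lceil H_j^{2/3}\rceil$. Define $M_j:\Z_d\to\C^{n\Lambda^j}$ by
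\[
M_0(t)=e_1\in\C^n,\qquad M_{j+1}(t)=(P_j(t)\otimes I_{\Lambda^j})M_j(t).
\]
By \eqref{eq:iso}, $\big||M_j(t)|^2-1\big|\le2J\delta\le\eta/20$ for $j\le J$.

Fix a unit vector $x$, and put $Z_j=\widehat{M_jx}$ and $\rho_j=\|(|Z_j|-H_j)_+\|_{L^2}$. Then $Z_{j+1}=\cC_jZ_j$, and $\rho_0=0$ because $|Z_0|\le\sqrt d$. The radial truncation of $Z_j$ at height $H_j$ has $L^2$ norm at most $2$ and lies at distance $\rho_j$ from $Z_j$. Applying Lemma~\ref{le:step} to it gives
\[
\rho_{j+1}\le5\sqrt\delta+\sqrt{1+\delta}\,\rho_j.
\]
Hence $\rho_J\le10J\sqrt\delta=\eta/20$. Lemma~\ref{le:average} now yields a static $\eta$-equalizer of dimension at most
\[
Cn^2\Lambda^J\kappa^6d^{(2/3)^J}\eta^{-2}\le d^{(2/3)^J}(\log2d)^{11}(2J/\eta)^{CJ}.
\]
Every value of $R$ used is polynomial in $d$ and $J/\eta$, so the running time follows from Lemma~\ref{le:taps}.
\end{proof}

\subsection{Proof of Lemma~\ref{le:halve}}\label{pf:halve}
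The new shifts select a dimension-reducing matrix. The new coordinate that they create is then handled by a static equalizer of much smaller dimension.

Let $q=\lceil N^{1/10}\rceil$, and take the matrices $\Gamma_u\in\C^{q\times N}$, $u\in\Z_\ell$, from Lemma~\ref{le:sketch}. Apply Lemma~\ref{le:static} on $\Z_\ell$ with $J=10$ and error $N^{-c_1}$. We have $4(2/3)^{10}<0.07$. So if the absolute constant $c_1>0$ is small and $N_*$ is large, we get a static equalizer $W$ of dimension at most $N^{1/5}$. Define
\[
M'(t,u)=W(u)\otimes\Gamma_uM(t).
\]
Its dimension is at most $qN^{1/5}\le\lfloor\sqrt N\rfloor$.

Let $x\in\C^{G\times\Z_\ell}$. Choose $(\tau,\chi)\in\cT\times\widehat G$ and $\tau',k\in\Z_\ell$ uniformly and independently, and put $z(u)=V_M[x(\cdot,u)](\tau,\chi)$. Then
\[
V_{M'}x\big((\tau,\tau'),(\chi,k)\big)=\sum_{u\in\Z_\ell}W(u+\tau')\otimes\Gamma_{u+\tau'}z(u)\,\e(ku/\ell).
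\]
Let $I_3$ be the squared norm of this vector, and let
\[
I_0=\|x\|^2,\qquad I_1=\sum_u|z(u)|^2,\qquad I_2=\sum_u|\Gamma_{u+\tau'}z(u)|^2.
\]
The hypothesis on $M$, applied for each $u$, gives $\E|I_1-I_0|\le\eta I_0$. The vectors $z(u)$ do not depend on $\tau'$, and $u+\tau'$ is uniform. So Lemma~\ref{le:sketch}, applied for each $u$, gives $\E|I_2-I_1|\le2q^{-1/2}\E I_1$. Finally, condition on $\tau$, $\chi$ and $\tau'$. Since $W(\cdot+\tau')$ is a static equalizer, $\E|I_3-I_2|\le N^{-c_1}\E I_2$. Therefore
\[
\E|I_3-I_0|\le\big[(1+\eta)(1+2q^{-1/2})(1+N^{-c_1})-1\big]I_0.
\]
This proves the lemma with $c_0=\frac12\min(c_1,1/20)$ and $N_*$ large. \qed

\subsection{Proof of Lemma~\ref{le:transfer}}\label{pf:transfer}
Extend $M$ periodically to $\Z$. Testing \eqref{eq:equalizer} on coordinate vectors shows that $\E_\tau|M(t+\tau)|^2\le2$ for every $t$. Let $B=\lceil d/D\rceil$ and
\[
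\widetilde M(t)=B^{-1/2}\big(\e(jt/(BD))M(t)\big)_{0\le j<B},\qquad t\in\Z .
\]

{\bf Step 1: signals on an interval.} We claim that, if $y:\Z\to\C$ is supported on $d$ consecutive integers, then
\begin{equation}\label{eq:interval}
\E_{\tau\in\cT,\,k\in\Z_d}\Big|\Big|\sum_{t\in\Z}\widetilde M(t+\tau)y(t)\e(kt/d)\Big|^2-\|y\|^2\Big|\le8\eta\|y\|^2.
\end{equation}
For $\theta\in\R/\Z$ put
\[
F_\tau(\theta)=\Big|\sum_tM(t+\tau)y(t)\e(\theta t)\Big|^2,\qquad y_\theta(u)=\sum_{t\equiv u\ (\mathrm{mod}\ D)}y(t)\e(\theta t),
\]
and let $h(\theta)=\|y_\theta\|^2$. The function $h$ has mean $\|y\|^2$, and its frequencies have the form $iD$ with $|i|<B$. So $h$ has period $1/D$, and $\E_{0\le j<B}\,h(\theta+j/(BD))=\|y\|^2$ for every $\theta$.

Applying \eqref{eq:equalizer} to $y_\theta$ gives $\E_{\tau,\,k\in\Z_D}|F_\tau(\theta+k/D)-h(\theta)|\le\eta h(\theta)$. Integrating in $\theta$, we get $\E_\tau\|F_\tau-h\|_{L^1}\le\eta\|y\|^2$. Consequently the function
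\[
f_\tau(\theta)=\E_{0\le j<B}F_\tau(\theta+j/(BD))-\|y\|^2
\]
satisfies $\E_\tau\|f_\tau\|_{L^1}\le\eta\|y\|^2$. The left side of \eqref{eq:interval} is $\E_{\tau,k}|f_\tau(k/d)|$, and $f_\tau$ is a trigonometric polynomial of degree less than $d$. Bernstein's inequality in $L^1$ gives
\[
\E_k|f_\tau(k/d)|\le\|f_\tau\|_{L^1}+d^{-1}\|f_\tau'\|_{L^1}\le(1+2\pi)\|f_\tau\|_{L^1},
\]
which proves \eqref{eq:interval}.

{\bf Step 2: periodization.} Let $\phi_1(t)=\sin(\pi t/d)$ on $[0,d]$ and $\phi_2(t)=\cos(\pi t/d)$ on $[-d/2,d/2]$, both extended by zero. Define $M'=(M'_1,M'_2)$ on $\Z_d$ by
\[
M_i'(u)=\sum_{t\equiv u\ (\mathrm{mod}\ d)}\phi_i(t)\widetilde M(t).
\]
Regard $x\in\C^{\Z_d}$ as a periodic sequence. Then
\[
V_{M_i'}x(\tau,k)=\sum_{t\in\Z}\widetilde M(t+\tau)\,\phi_i(t+\tau)x(t)\,\e(kt/d).
\]
Suppose first that $\phi_i(t+\tau)$ is replaced by $\phi_i(t)$. Then \eqref{eq:interval} applies to $y_i=\phi_ix$, and $\|y_1\|^2+\|y_2\|^2=\|x\|^2$. This gives \eqref{eq:equalizer} with error $8\eta$.

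Since $0\le\tau\le\eta d$, the difference $\phi_i(t+\tau)-\phi_i(t)$ is at most $\pi\eta$ in modulus. It is nonzero for at most two $t$ in each residue class modulo $d$. By Parseval's identity, the replacement therefore changes $V_{M_i'}x$ by a vector whose mean square over $(\tau,k)$ is at most $8\pi^2\eta^2\|x\|^2$. By the Cauchy--Schwarz inequality, this adds at most $C\eta\|x\|^2$ to the left side of \eqref{eq:equalizer}. \qed

\begin{remark}
The tensor product of two $\eta$-equalizers is a $(2\eta+\eta^2)$-equalizer on the product group, as one sees by applying them one after the other. So Theorem~\ref{th:upper} and Corollary~\ref{co:lift} extend to images on $\Z_d\times\Z_d$, with the shifts on an $S\times S$ grid.
\end{remark}

\section{Discussion}\label{sec:disc}

In high dimension, the number of windows governs how close an STFT can come to the universal bound $2$, and an almost polylogarithmic number of time shifts is enough to get within any fixed distance. We have not optimized the constants, and the construction is not meant to be practical. The windows also have to be long: windows supported on at most $d/2$ consecutive points cannot distinguish $e_0+e_{\lfloor d/2\rfloor}$ from $e_0-e_{\lfloor d/2\rfloor}$. We leave three questions open.

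\paragraph{\textit{One Window.}}
Our upper bound needs either a sufficiently large constant number of windows or zero-padding. We prove no upper bound for one window on all of $\C^{\Z_d}$. It would be interesting to determine $\liminf_{d\to\infty}\beta^\star(1,d)$, which exceeds $2$ by Theorem~\ref{th:lower}.

\paragraph{\textit{The Exponent.}}
The two powers of $r$ in \eqref{eq:summary} are far apart, and we do not know the true rate of decay.

\paragraph{\textit{The Number of Shifts.}}
Can $S$ be reduced to the order $\log d$ allowed by Theorem~\ref{th:shifts}? The factor $\log\log\log d$ in our exponent arises because the errors of the $J$ rounds in Lemma~\ref{le:static} are added. A static equalizer of polylogarithmic dimension would give polylogarithmic $S$ by the same proof.

\appendix
\section{Technical Lemmas}

\begin{lemma}\label{le:taps}
Let $d\ge2$, $n=\lceil\log2d\rceil$, $0<\delta\le1/2$ and $\Lambda=\lceil C\delta^{-2}\rceil$. For every integer $R\ge1$, frequencies $s_{abq}$ and signs $\sigma_{abq}$ satisfying \eqref{eq:iso} can be computed in time polynomial in $d$, $R$ and $1/\delta$.
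\end{lemma}

\begin{proof}
We use the method of conditional expectations. Let $\mathcal N$ be the set of $v\in\C^n$ with $|v|\le1$ whose coordinates have real and imaginary parts in $(8\sqrt n)^{-1}\Z$. Rounding towards zero shows that $\mathcal N$ is a $1/4$-net of the unit ball. Hence $\|X\|\le2\max_{v\in\mathcal N}|v^*Xv|$ for Hermitian $X$. A volume comparison gives $|\mathcal N|\le C^n$, which is polynomial in $d$.

Choose all frequencies and signs independently and uniformly. Let $W$ be one of the $2d-1$ matrices $P(t)$, $Q(t)$ that occur in \eqref{eq:iso}. The numerators $\zeta_{abq}$ in its definition \eqref{eq:PQ} are independent, centered and unimodular. For $v\in\mathcal N$ put $Y_a=R^{-1/2}\sum_{b,q}v_b\zeta_{abq}$. Then $\E|Y_a|^2=|v|^2$ and
\[
\Delta_{W,v}:=|Wv|^2-|v|^2=\frac1{\Lambda n}\sum_{a=1}^{\Lambda n}\big(|Y_a|^2-|v|^2\big).
\]
The $Y_a$ are independent, and they are subgaussian with an absolute constant by Hoeffding's inequality. Bernstein's inequality \cite[Theorem 2.8.1]{Ver} gives
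\[
\mathbb P(|\Delta_{W,v}|>u)\le2\exp\big(-c\Lambda n\min(u^2,u)\big),
\]
and hence $\E\Delta_{W,v}^{2n}\le(C/\Lambda)^n$. Since $2d\le\exp(n)$, the potential $\Pi=\sum_{W,v}\Delta_{W,v}^{2n}$ satisfies $\E\Pi\le(C/\Lambda)^n\le(\delta/2)^{2n}$. Every outcome with $\Pi\le\E\Pi$ satisfies \eqref{eq:iso}.

To find such an outcome, fix the pairs $(s_{abq},\sigma_{abq})$ one at a time. For each pair, try all $2d$ values and keep one that minimizes the conditional expectation of $\Pi$. These expectations can be computed in polynomial time. Indeed, each $Y_a$ remains a sum of independent terms after conditioning. Its moments $\E Y_a^i\overline{Y_a}^{\,j}$ with $i,j\le2n$ are obtained from the binomial theorem by adding one term at a time. The same procedure, applied to the sum over $a$, gives $\E\Delta_{W,v}^{2n}$.
\end{proof}

The next lemma is the second-moment sketch of Alon, Matias and Szegedy \cite{AMS}, written with quadratic phases.

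\begin{lemma}\label{le:sketch}
Let $N\ge2$, $1\le q\le N$ and $\ell\ge16N^4$ be integers. There are explicit matrices $\Gamma_u\in\C^{q\times N}$, $u\in\Z_\ell$, such that $\E_u\big||\Gamma_uz|^2-|z|^2\big|\le2q^{-1/2}|z|^2$ for all $z\in\C^N$.
\end{lemma}

\begin{proof}
Choose a prime $p\in(N,2N]$; it is odd. For $\alpha\in\Z_p^2$ let $\xi_\alpha(z)=\sum_{j=1}^Nz(j)\,\e((\alpha_1j+\alpha_2j^2)/p)$. The sum and the sum of squares of two elements of $\Z_p$ determine them up to order. Hence $\E_\alpha|\xi_\alpha(z)|^2=|z|^2$ and $\E_\alpha|\xi_\alpha(z)|^4\le2|z|^4$.

For independent uniform $\alpha,\alpha'\in\Z_p^2$, the points $\alpha+i\alpha'$, $1\le i\le q$, are uniform and pairwise independent. So for $\Gamma z=q^{-1/2}(\xi_{\alpha+i\alpha'}(z))_{i\le q}$, the variable $|\Gamma z|^2$ has mean $|z|^2$ and variance at most $|z|^4/q$. There are $p^4\le\ell$ pairs $(\alpha,\alpha')$. List them cyclically along $\Z_\ell$. Each occurs at most $2\ell/p^4$ times, which costs a factor of at most $2$.
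\end{proof}

\begin{lemma}\label{le:inner}
For $N\ge1$ and $0<\eta\le1$ there are $r\le CN^2\eta^{-2}$ vectors $b_i\in\C^N$ such that $(b_1,\ldots,b_r)^*$ is $\eta$-Gaussian. They can be found in time $\exp((2N/\eta)^C)$.
\end{lemma}

\begin{proof}
Let $\xi_i$ be independent standard complex Gaussian vectors and let $\sigma_i$ be independent signs. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT} give
\[
\E\sup_{\|X\|_*\le1}\Big|\frac1r\sum_i|\xi_i^*X\xi_i|-\nu(X)\Big|\le4\,\E\Big\|\frac1r\sum_i\sigma_i\xi_i\xi_i^*\Big\|\le4\sqrt{\frac{N(N+1)}r}.
\]
In the last step we bounded the operator norm by the Frobenius norm. For a suitable $r\le CN^2\eta^{-2}$, Markov's inequality therefore yields an $(\eta/4)$-Gaussian family with $\sum_i|\xi_i|^2\le4rN$.

Within twice this bound on the vectors, the expression in the supremum is Lipschitz in $X$ and in the $\xi_i$, with constant at most $(2N/\eta)^C$. So it suffices to search a grid of mesh $(2N/\eta)^{-C}$, and to test each candidate on a net of the nuclear unit ball of the same mesh. Each value $\nu(X)$ is computed to within $\eta/10$ by a Riemann sum. The grids and the net have at most $\exp((2N/\eta)^C)$ points.
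\end{proof}

\end{document}
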